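\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\mathrm{T}}

\begin{document}
\title{High-Resolution Rate of LQG Control With and Without Feedback of the Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study an LQG control system in which a remote sensor observes one part of the state and the controller observes the rest (the \textit{side information}). They communicate over noiseless links with zero delay and may share randomness. For a fixed MIMO plant with nonsingular process noise, we find the minimum bitrate in the limit where the control cost approaches its full-information value. The answer is exact for ideal (entropy) codeword lengths, and holds within $0.087$ bits for binary prefix-free codes. The known directed information bound is the same whether or not the sensor knows the side information. In our limit the operational rates differ, by the directed information rate $J$ from the side information to the sensor's share of the optimal control input. In particular, a noisy measurement seen only by the controller asymptotically saves no bits. If the controller can answer over a reverse link of rate $\rho$, then no protocol, with any number of rounds, asymptotically saves more than $\min\{\rho,J\}$ forward bits. Three messages per step attain this saving within $O(\sqrt{r\log 2r})$ bits, where $r$ is the rank of the sensor's part of the optimal gain. In the same limit, we find the minimum weighted sum rate of several one-way sensors.
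\end{abstract}

\section{Introduction}
We consider discrete-time MIMO LQG control with two sets of measurements. A remote sensor (the encoder) sees part of the state and must describe it in bits. The controller (the decoder) sees the remaining part, the \textit{side information} (SI), for free. Cuvelier and Tanaka \cite{CT} bounded the bitrate from below by a causally conditioned directed information (DI), and came within a dimension-dependent constant of that bound by dithered quantization. Their quantizer subtracts a prediction formed from the SI, so they assume that the controller passes its real-valued measurements back to the sensor. We ask what this assumption is worth. How many bits are needed when there is no reverse link, and how many does a reverse link of finite rate buy back?

Massey's DI \cite{Massey} was shown to bound the bitrate of a feedback loop in \cite{Silva}. Its minimum under an LQG cost constraint was expressed as a semidefinite program in \cite{TEM}. Codes that operate within an additive gap of this minimum appear in \cite{TanakaISIT,KH,CTH,Atay}.

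With SI, the minimum DI was found for scalar plants in \cite{KHSI} and for MIMO plants in \cite{Sabag,CT}. Recent work covers singular noise, several sensors and partial observations \cite{LTK,LK}. As in Gaussian Wyner--Ziv coding \cite{Wyner}, the minimum does not change when the SI is revealed to the encoder \cite{KHSI,Sabag}. The work closest to our question is that of Lev and Khina \cite{LevKhina}. Building on \cite{WEG}, they gave a larger lower bound for scalar tracking with SI at the decoder only. Their bound is an optimization over test channels, which they showed is not solved by Gaussian channels and left unevaluated. We know of no earlier result that identifies the constant term of the operational rate in this problem, or that treats a rate-limited reverse link.

We draw on two other lines of work. The first is high-resolution quantization \cite{GP,GLL}. Linder and Zamir \cite{LZ} found the high-resolution rate of causal codes for scalar sources with memory, without SI or control. For memoryless sources, the loss of fixed-dimension nested lattice codes is known to grow with the rate \cite{Liu}; see \cite{UE} for one-shot bounds for a uniform source and \cite{MGV} for distributed quantizers. The second is interactive compression. SI does not reduce the total length of an \textit{error-free} exchange between discrete sources with full support \cite{EO}, although it can shift bits from one direction to the other \cite{AM}. Our converse is a version of the first fact for lossy codes inside a feedback loop, and our protocol uses the guess-and-confirm idea behind the second.

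Let $\eps$ be the allowed excess over the full-information cost. Let $s_t\in\mathbb{R}^r$ be the sensor's share of the optimal input, $\bar h$ its entropy rate in the optimal closed loop, and $J$ the DI rate from the SI to $s_t$. Put $\Gamma(\eps)=\kappa_r+\frac r2\log\frac1\eps$, where $\kappa_r$ is Zador's quantization constant in logarithmic form. For a fixed plant with nonsingular process noise, as $\eps\to0$, our contributions are the following.
\begin{enumerate}
\item Every protocol needs $\Gamma+\bar h-J-o(1)$ forward bits per step, and $\Gamma+\bar h-o(1)$ bits in the two directions together. The SI can move bits to the reverse link, but it cannot remove them.
\item The minimum rate is $\Gamma+\bar h+o(1)$ without a reverse link and $\Gamma+\bar h-J+o(1)$ when the encoder knows the SI. These hold exactly for ideal codeword lengths and within $0.087$ bits for binary prefix-free codes. The first exceeds the minimum DI by $J$ plus the space-filling loss.
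\item With a reverse link of rate $\rho$, the minimum forward rate is $\Gamma+\bar h-\min\{\rho,J\}$, within $18\sqrt{r\log 2r}+o(1)$ bits.
\item With several one-way sensors that observe disjoint parts of the state, each sensor pays the full entropy rate of its own share.
\end{enumerate}
The encoder and controller may be nonlinear and time-varying, and the plant may have fewer inputs than states. All results are asymptotic. The convergence is not uniform over plants, and we do not determine the rate at a fixed $\eps$.

\textbf{Notation}: Logarithms are base $2$, $\log^+=\max\{\log,0\}$, and $\|z\|_M^2=z^\tr Mz$. We write $x_{1:t}=(x_1,\dots,x_t)$. Floors act entrywise. Entropy, differential entropy and mutual information are $H$, $h$ and $I$. Total variation (TV) is the largest difference of probabilities. The causally conditioned DI is
\[
I(p_{1:T}\to q_{1:T}\|z_{1:T})=\sum\nolimits_{t=1}^T I(p_{1:t};q_t\mid q_{1:t-1},z_{1:t}).
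\]

\section{System model and problem formulation}\label{sec:model}
The state $x_t=(x^1_t,x^2_t)\in\mathbb{R}^n\times\mathbb{R}^m$, with $m\ge0$, evolves as
\begin{equation}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad w_t\sim\mathcal N(0,W)\text{ IID},\quad W\succ0 .
\end{equation}
The initial state has a finite second moment and is independent of the noise. The control cost is
\[
\limsup_{T\to\infty}\frac1T\sum\nolimits_{t=1}^T\E\big[\|x_{t+1}\|_Q^2+\|u_t\|_R^2\big].
\]
We assume that $R\succ0$, $Q\succeq0$, $(A,B)$ is stabilizable and $(A,Q^{1/2})$ is detectable. The plants of \cite{CT} have $Q\succ0$ and block-diagonal $W$. A noisy measurement at the controller with nonsingular noise, as in \cite{KHSI,Sabag}, is covered by appending the measurement to the state as $x^2_t$.

Let $S$ be the stabilizing solution of the control Riccati equation, and put
\[
M=B^\tr SB+R,\qquad K=[K_1\ \ K_2]=-M^{-1}B^\tr SA,\qquad F=A+BK .
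\]
With $e_t=u_t-Kx_t$, completing the square gives
\begin{equation}\label{eq:square}
\E\big[\|x_t\|_Q^2+\|u_t\|_R^2+\|x_{t+1}\|_S^2-\|x_t\|_S^2\big]=\mathrm{Tr}(SW)+\E\|e_t\|_M^2 .
\end{equation}
The full-information cost is $\mathrm{Tr}(SW)$, and we call anything above it the \textit{excess cost}. We assume $r=\operatorname{rank}K_1\ge1$, since otherwise no communication is needed. Factor $M^{1/2}K_1=UC$, where $U^\tr U=I_r$ and $C$ has full row rank, and define
\begin{equation}\label{eq:shat}
s_t=Cx^1_t,\qquad \hat s_t=U^\tr M^{1/2}(u_t-K_2x^2_t),\qquad\text{so that}\quad\|\hat s_t-s_t\|\le\|e_t\|_M .
\end{equation}
After a linear change of coordinates we may write $x^1_t=(s_t,x^\perp_t)$.

At time $t$ the encoder has seen $x^1_{1:t}$ and the decoder has seen $x^2_{1:t}$. Both know a random seed $\omega$, independent of $x_1$ and the noise, which contains all the randomness they use. They exchange finitely many messages, and then the decoder applies $u_t$. The seed and all earlier messages are \textit{public}. They determine who speaks next, which codebook is used, and when the exchange ends. Each message, and the input $u_t$, is a measurable function of the public information and of the observations of the terminal that produces it. Let $a_t$ denote all the messages of step $t$.

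A codebook is a countable set of messages whose lengths satisfy Kraft's inequality. We treat two conventions together. In the \textit{ideal} convention lengths are real numbers, and we set $c=0$. In the \textit{binary} convention each codebook is a prefix-free set of binary strings, and we set $c=0.087$. The forward rate $L_f$ and the reverse rate $L_b$ are the upper limits of the time-averaged expected lengths sent by the encoder and the decoder. We seek
\begin{equation}
L(\eps,\rho)=\inf\{L_f:\ L_b\le\rho,\ \text{excess cost}\le\eps\}.
\end{equation}
We write $L^{\rm SI}(\eps)$ for the infimum of $L_f$ when $x^2_{1:t}$ is also public, which is the setting of \cite{CT}.

Our answers involve the \textit{ideal loop}, the stationary Gaussian process $x_{t+1}=Fx_t+w_t$. In this loop, let $\Sigma$ be the covariance of $s_t$ given its own past, and let $\Sigma'$ be its covariance given also the past and present of $x^2$. Both are positive definite, and each is computed by a steady-state Kalman filter. Define
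\begin{equation}
\bar h=\tfrac12\log\det(2\pi e\Sigma),\qquad
J=\tfrac12\log\frac{\det\Sigma}{\det\Sigma'}=\lim_{T\to\infty}\frac1T I(x^2_{1:T}\to s_{1:T}).
\end{equation}
For $v$ uniform on $[0,1)^r$, define
\begin{equation}\label{eq:kappa}
\kappa_r=\inf_\psi\Big\{H(\psi(v))+\tfrac r2\log\E\|v-\psi(v)\|^2\Big\},\qquad
\Gamma(\eps)=\kappa_r+\tfrac r2\log\tfrac1\eps ,
\end{equation}
where $\psi$ ranges over quantizers, that is, measurable maps into $\mathbb{R}^r$ with countable range. This is Zador's entropy-constrained constant \cite{GLL}. The \textit{space-filling loss} $\sigma_r=\kappa_r-\frac r2\log\frac{r}{2\pi e}$ lies in $[0,\frac r2\log\frac{\pi e}6]$, and $\sigma_1=\frac12\log\frac{\pi e}{6}\approx0.255$ \cite{GP}.

\section{Converse}\label{sec:converse}
\begin{theorem}\label{th:converse}
As $\eps\to0$, every policy with excess cost at most $\eps$ satisfies
\begin{align}
L_f+L_b&\ge\Gamma(\eps)+\bar h-o(1),\label{eq:sum}\\
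L_f&\ge\Gamma(\eps)+\bar h-J-o(1),\label{eq:fwd}
\end{align}
where the $o(1)$ terms do not depend on the policy. The bound (\ref{eq:fwd}) also holds when the SI is public.
\end{theorem}
The proof works at a scale $\delta$ with $\sqrt\eps\ll\delta\ll1$. We show that the messages in a window of time, together with the history before it, locate $s_t$ in a cube of side $\delta$ without the help of the SI. Naming these cubes therefore costs the unconditional entropy rate. Inside a cube $s_t$ is almost uniform, and quantizing it there accounts for $\kappa_r$.

\subsection{Reduction to a finite window}
Fix an integer $N$, and take any sequence of policies with excess cost at most $\eps\to0$. We may assume that the rates being bounded are finite. Asymptotic notation refers to this sequence, with $N$ fixed.

For each policy, finite cost and detectability keep $\frac1T\sum_{t\le T}\E\|x_t\|^2$ bounded. Hence $\E\|x_{T+1}\|^2$ is bounded along some sequence of horizons $T$. Sum (\ref{eq:square}) up to a large such $T$. Draw $\tau$ independently and uniformly from $\{1,\dots,T-N\}$, and relabel time so that $\tau$ becomes $0$. For $T$ large enough,
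\begin{equation}\label{eq:window}
\E\|e_t\|_M^2\le\eps+\eps^2\qquad(0\le t\le N),
\end{equation}
and the expected forward and reverse lengths over times $1,\dots,N$ are at most $N(L_f+\eps)$ and $N(L_b+\eps)$.

Put $\delta=\eps^{2/5}$, and let $\zeta$ be an independent uniform point of $[0,\delta)^r$. Define
\[
q_t=\lfloor(s_t+\zeta)/\delta\rfloor,\qquad v_t=(s_t+\zeta)/\delta-q_t,\qquad \hat q_t=\lfloor(\hat s_t+\zeta)/\delta\rfloor .
\]
Write $X=x^1_{1:N}$ and $Y=x^2_{1:N}$, and write $a,s,\hat s,q,\hat q$ for the other sequences over $1,\dots,N$. Let $\xi=q-\hat q$. Averaging over $\zeta$ and using (\ref{eq:shat}) and (\ref{eq:window}) gives
\begin{equation}\label{eq:xi}
\E\|\xi\|_1=\E\|s-\hat s\|_1/\delta=O(\eps^{1/10}).
\end{equation}
Since $\xi$ is an integer vector of fixed dimension, $\PP(\xi\ne0)\to0$ and $H(\xi)\to0$.

Let $\G$ consist of $\omega$, $\tau$, $\zeta$ and all states up to time $0$. \textit{From here to the end of the section, all entropies are conditioned on $\G$.} Given $\G$, the messages and inputs in the window are functions of $(X,Y)$. Let $\Z_t$ consist of $\G$ and all coordinates of $(X,Y)$ except $s_t$.

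We use three laws for $(\G,X,Y)$, all with the same law of $\G$. The true law is $\PP$. Under $\PP_0$, the state follows $x_{t+1}=Fx_t+w_t$ from $x_0$; we write $h_0$ for differential entropy under $\PP_0$. Under $\PP_\times$, $X$ and $Y$ are independent given $\G$, with the same conditional marginals as under $\PP_0$. Given $\G$, all three have positive densities. Let $\tilde x=(x_t-F^tx_0)_{t=1}^N$. The next lemma is proved in Appendix~\ref{app:window}.

\begin{lemma}\label{lem:window}
As $\eps\to0$:
\begin{enumerate}
\item[(i)] The $\PP$-mean of any fixed quadratic polynomial in $\tilde x$ tends to its $\PP_0$-mean.
\item[(ii)] The differential entropy of any set of coordinates of $(X,Y)$, given any disjoint set, tends to its value under $\PP_0$.
\item[(iii)] The variables $\log(d\PP/d\PP_\times)$ are uniformly integrable under $\PP$.
\item[(iv)] A sequence of events has vanishing probability under $\PP$ if and only if it does under $\PP_\times$.
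\item[(v)] The law of $v_t$ given $(q_t,\Z_t)$ is at expected TV distance $O(\delta)$ from the uniform law.
\end{enumerate}
\end{lemma}

In the ideal loop, $c_0=I(x_0;x_1)$ is finite and equals $I(x_0;x_{1:N})$. By the chain rule, conditioning on $x_0$ lowers each of the following expressions by at most $c_0$, so
\begin{equation}\label{eq:rates}
h_0(s)\ge N\bar h-c_0,\qquad \sum\nolimits_{t=1}^N h_0(s_t\mid s_{1:t-1},x^2_{1:t})\ge N(\bar h-J)-c_0 .
\end{equation}

\subsection{The messages determine the cubes}
The decoder can find $q$ using the SI. The key step is that the SI is not needed. Fano's inequality is too weak for this, because the entropy of $q$ diverges as $\eps\to0$.

\begin{lemma}\label{lem:rigid}
If the SI is not public, then $H(q\mid a)\to0$.
\end{lemma}
\begin{proof}
Given $\G$, each message depends on the earlier messages and on only one of $X$ and $Y$. So the set of pairs $(X,Y)$ that produce a given value of $a$ is a product set. It follows that under $\PP_\times$, $X$ and $Y$ remain independent given $(a,\G)$. Since $q$ is a function of $(X,\G)$ and $\hat q$ is a function of $(Y,a,\G)$, the same is true of $q$ and $\hat q$. Let
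\[
\alpha(k)=\PP_\times(q=k\mid a,\G).
\]
Gibbs' inequality gives $H(q\mid a)\le\E[-\log\alpha(q)]$, with the expectation under $\PP$. We show that $-\log\alpha(q)$ tends to zero in probability and is uniformly integrable.

Under $\PP_\times$, let $q'$ be a further conditionally independent draw from $\alpha$. If $q\ne q'$, then one of the two differs from $\hat q$. Therefore
\[
\E_\times[1-\alpha(q)]=\PP_\times(q\ne q')\le2\,\PP_\times(q\ne\hat q).
\]
The right side tends to zero by (\ref{eq:xi}) and Lemma~\ref{lem:window}(iv). So $\alpha(q)\to1$ in probability under $\PP_\times$, and hence under $\PP$.

Next, let $\pi(k)=3^{-Nr}2^{-\|k\|_1}$, which is a probability mass function on $\mathbb{Z}^{Nr}$. Put $V=\pi(\xi)/\alpha(q)$ and $\Lambda=d\PP/d\PP_\times$. By conditional independence,
\[
\E_\times[V\mid a,\G]=\sum_{k'}\PP_\times(\hat q=k'\mid a,\G)\sum_{k:\,\alpha(k)>0}\pi(k-k')\le1 .
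\]
Thus $\E[V/\Lambda]\le1$, and so $\PP(\log(V/\Lambda)>z)\le2^{-z}$ for all $z$. Finally,
\[
0\le-\log\alpha(q)\le Nr\log3+\|\xi\|_1+\log^+(V/\Lambda)+|\log\Lambda| .
\]
The three random terms are uniformly integrable under $\PP$, by (\ref{eq:xi}), by the tail bound, and by Lemma~\ref{lem:window}(iii), respectively.
\end{proof}

\subsection{The cost inside a cube}
The next lemma uses the Lagrangian formulation of \cite{GLL}. It is proved in Appendix~\ref{app:fine}.
\begin{lemma}\label{lem:fine}
Let the law of $v\in[0,1)^r$ be at TV distance $\theta$ from the uniform law. Let $D>0$, $\lambda=\frac{r\log e}{2D}$ and $0<\eta\le\frac12$. Then every quantizer $\psi$ satisfies
\[
H(\psi(v))+\lambda\E\|v-\psi(v)\|^2\ge\kappa_r-\tfrac r2\log D+\lambda D-2\eta-\theta\big(\log\tfrac1\eta+\lambda r\big).
\]
\end{lemma}
Given $(q_t,\Z_t)$, the earlier messages are fixed, $a_t$ is a function of $v_t$, and $\hat v_t=(\hat s_t+\zeta)/\delta-q_t$ is a function of $a_t$. So $v_t\mapsto\hat v_t$ is a quantizer. Apply the lemma with $D=\eps/\delta^2$ and $\eta=\delta$, and average over $(q_t,\Z_t)$. Here $\lambda=O(\eps^{-1/5})$, so the error terms are $O(\eps^{1/5})$ by Lemma~\ref{lem:window}(v). Also $\lambda\E\|v_t-\hat v_t\|^2\le\lambda D+o(1)$ by (\ref{eq:window}). Hence
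\begin{equation}\label{eq:fine}
H(a_t\mid q_t,\Z_t)\ge\Gamma(\eps)+r\log\delta-o(1).
\end{equation}
The variables $a_{1:t-1}$, $Y$ and $q_j$ for $j\ne t$ are functions of $\Z_t$. The chain rule then gives
\begin{equation}\label{eq:finesum}
H(a\mid q)\ge H(a\mid q,Y)\ge\sum\nolimits_{t=1}^N H(a_t\mid q_t,\Z_t)\ge N\big(\Gamma(\eps)+r\log\delta\big)-o(1).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:converse}]
Given $\G$, the total lengths of the possible values of $a$ satisfy Kraft's inequality. Also $H(q)\ge h(s)-Nr\log\delta$, since $q$ confines $s$ to a set of volume $\delta^{Nr}$. Therefore
\begin{align}
N(L_f+L_b+2\eps)\ge H(a)&=H(q)+H(a\mid q)-H(q\mid a)\label{eq:chain}\\
&\ge N\big(\Gamma(\eps)+\bar h\big)-c_0-o(1),\nonumber
\end{align}
by Lemma~\ref{lem:window}(ii), (\ref{eq:rates}), (\ref{eq:finesum}) and Lemma~\ref{lem:rigid}. The sequence of policies and the integer $N$ were arbitrary, so (\ref{eq:sum}) follows.

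For (\ref{eq:fwd}), condition on $(a_{1:t-1},x^2_{1:t})$. The forward messages of step $t$ then determine $a_t$, and their total lengths satisfy Kraft's inequality. Moreover $a_t$ determines $\hat q_t$. Hence
\[
N(L_f+\eps)\ge\sum_tH(a_t\mid a_{1:t-1},x^2_{1:t})\ge\sum_tH(a_t,q_t\mid a_{1:t-1},q_{1:t-1},x^2_{1:t})-NH(\xi).
\]
For any discrete sequence $z_{1:N}$ for which the left side is finite, the chain rule gives
\[
\sum_tH(z_t\mid z_{1:t-1},x^2_{1:t})=H(z_{1:N}\mid Y)+\sum_tI(z_{1:t-1};x^2_t\mid x^2_{1:t-1}).
\]
Apply this to $z_t=(a_t,q_t)$ and to $z_t=q_t$. The mutual informations are at least as large in the first case, so
\[
N(L_f+\eps)\ge H(a\mid q,Y)+\sum_tH(q_t\mid q_{1:t-1},x^2_{1:t})-o(1).
\]
Each term of the sum is at least $h(s_t\mid s_{1:t-1},x^2_{1:t})-r\log\delta$. By Lemma~\ref{lem:window}(ii), (\ref{eq:rates}) and (\ref{eq:finesum}), the right side is at least $N(\Gamma(\eps)+\bar h-J)-c_0-o(1)$. This proves (\ref{eq:fwd}). Lemma~\ref{lem:rigid} was not used, so the argument also applies when the SI is public.
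\end{proof}

\section{Rate distortion formulation}\label{sec:DI}
Let $\mathcal R(\eps)$ be the infimum of $\limsup_T\frac1TI(x_{1:T}\to y_{1:T}\|x^2_{1:T})$ over all kernels $\PP(y_t\mid x_{1:t},y_{1:t-1})$ and $\PP(u_t\mid y_{1:t},x^2_{1:t},u_{1:t-1})$ with excess cost at most $\eps$. This is the bound that \cite{CT,Sabag} compute by semidefinite programming. To compare it with the operational rates we need its constant term.

We begin with a fact about prediction that is also used in Sec.~\ref{sec:achieve}. Fix an order $l$. In the ideal loop, take the best linear predictors of $s_t$ from $s_{t-l:t-1}$ and from $(s_{t-l:t-1},x^2_{t-l:t})$. Their error covariances $\Sigma_l\succeq\Sigma_l'$ tend to $\Sigma$ and $\Sigma'$ as $l\to\infty$. Given a sequence $y_t$ that approximates $s_t$, let $p_t$ and $p_t'$ be the outputs of these predictors with $y$ in place of $s$, and with zeros for times before $1$.

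\begin{lemma}\label{lem:predict}
Suppose that $\E\|e_t\|^2$ and $\E\|y_t-s_t\|^2$ are $O(\eps)$, uniformly in $t$. Then, for all large $t$, the pair $(y_t-p_t,\,y_t-p'_t)$ is within $O(\sqrt\eps)$ in $L^2$ of a zero-mean Gaussian pair with marginal covariances $\Sigma_l$ and $\Sigma'_l$.
\end{lemma}
\begin{proof}
Let $x_t^\circ$ be the ideal loop driven by the same noise. Then $x_{t+1}-x^\circ_{t+1}=F(x_t-x_t^\circ)+Be_t$ with $F$ stable, so $x_t-x_t^\circ$ is $O(\sqrt\eps)$ in $L^2$ for large $t$. The predictors are fixed linear maps of finitely many samples.
\end{proof}

\begin{theorem}\label{th:DI}
As $\eps\to0$, $\ \mathcal R(\eps)=\Gamma(\eps)+\bar h-J-\sigma_r+o(1)$.
\end{theorem}
\begin{proof}
Note that $\Gamma(\eps)-\sigma_r=-\frac r2\log(2\pi e\eps/r)$. For the upper bound, let $y_t$ be $s_t$ plus independent $\mathcal N(0,\frac\eps rI)$ noise, and let $u_t=K_2x^2_t+M^{-1/2}Uy_t$. By (\ref{eq:square}) the excess cost is $\eps$. The $t$th term of the DI is at most $h(y_t-p_t')-\frac r2\log(2\pi e\eps/r)$. Apply Lemma~\ref{lem:predict} and the Gaussian maximum-entropy bound, and let $\eps\to0$ and then $l\to\infty$.

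For the lower bound, take a window as in Sec.~\ref{sec:converse}. Now let $\G$ consist of $\tau$, the controller's randomness, and all states and outputs $y_t$ up to time $0$. The kernel of $y_t$ does not involve the controller's randomness, so conditioning on $\G$ does not increase any term of the DI. Conditionally on $\G$, the terms telescope as in \cite{Sabag}:
\begin{equation}\label{eq:telescope}
\sum_{t=1}^NI(x_{1:t};y_t\mid y_{1:t-1},x^2_{1:t})=Nh(w_1)-h(X\mid Y,y_{1:N})-\sum_{t=1}^Nh(x^2_t\mid x^2_{1:t-1},y_{1:t-1}).
\end{equation}
Indeed, $h(x^1_{1:t},x^2_t\mid x^2_{1:t-1},y_{1:t-1})=h(x^1_{1:t-1}\mid x^2_{1:t-1},y_{1:t-1})+h(w_1)$, and (\ref{eq:telescope}) follows on summing over $t$.

Given $\G$, $\hat s_t$ is a function of $(x^2_{1:t},y_{1:t})$. Bound each conditional entropy by its cross-entropy with a Gaussian density. By (\ref{eq:window}) and Lemma~\ref{lem:window}(i), whose proof uses only (\ref{eq:window}),
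\begin{align*}
h(X\mid Y,y_{1:N})&\le h(s-\hat s)+h(x^\perp_{1:N}\mid s,Y)\le\tfrac{Nr}2\log(2\pi e\eps/r)+h_0(x^\perp_{1:N}\mid s,Y)+o(1),\\
h(x^2_t\mid x^2_{1:t-1},y_{1:t-1})&\le h(x^2_t\mid x^2_{1:t-1},\hat s_{1:t-1})\le h_0(x^2_t\mid x^2_{1:t-1},s_{1:t-1})+o(1).
\end{align*}
In the last step we evaluate the conditional density of $\PP_0$ at $\hat s$, and use that $\hat s-s\to0$ in $L^2$. Since $Nh(w_1)=h_0(X,Y)$, the chain rule shows that (\ref{eq:telescope}) is at least
\[
\sum\nolimits_t h_0(s_t\mid s_{1:t-1},x^2_{1:t})-\tfrac{Nr}2\log(2\pi e\eps/r)-o(1).
\]
Apply (\ref{eq:rates}), divide by $N$, and let $N\to\infty$.
\end{proof}

\section{Quantization and prefix-free coding}\label{sec:achieve}
All our schemes use one memoryless quantizer with subtractive dither \cite{ZF}. They differ only in how its output is conveyed.

\subsection{The quantizer}
Fix $\eta>0$ and a quantizer $\psi$ that comes within $\eta$ of the infimum in (\ref{eq:kappa}). By merging rare cells and moving the reproduction points, we may assume that it has finitely many cells and reproduces each by its centroid. Let $H_\psi$ and $D_\psi$ be its entropy and distortion, and put $\Delta=\sqrt{\eps/D_\psi}$. The seed supplies IID dithers $d_t$, uniform on $[0,1)^r$. The encoder computes
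\[
k_t=\lfloor s_t/\Delta+d_t\rfloor,\qquad v_t=s_t/\Delta+d_t-k_t,\qquad y_t=\Delta(k_t-d_t+\tfrac12\mathbf 1).
\]
Thus $y_t$ is a point of a public cubic grid of spacing $\Delta$. The pair $(y_t,\psi(v_t))$ is conveyed without error, and the decoder applies
\[
u_t=K_2x^2_t+M^{-1/2}U\hat s_t,\qquad \hat s_t=\Delta\big(k_t-d_t+\psi(v_t)\big).
\]
The vector $v_t$ is uniform and independent of $(x_{1:t},d_{1:t-1})$. So $\hat s_t-s_t$ has mean zero and $\E\|e_t\|_M^2=\Delta^2D_\psi=\eps$. The state has bounded second moments, and by (\ref{eq:square}) the excess cost is $\eps$. Lemma~\ref{lem:predict} applies. Define
\[
b_0=\tfrac12\log\det(2\pi e\Sigma_l)-r\log\Delta,\qquad b_1=\tfrac12\log\det(2\pi e\Sigma'_l)-r\log\Delta .
\]
For $l$ large enough, independently of $\eps$,
\begin{equation}\label{eq:budget}
b_0+H_\psi\le\Gamma(\eps)+\bar h+2\eta,\qquad b_1+H_\psi\le\Gamma(\eps)+\bar h-J+2\eta .
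\end{equation}

\subsection{One message per step}\label{ss:oneway}
The predictor $p_t$ is public. Give each grid point $z$ the weight
\begin{equation}\label{eq:weight}
g(z)=2^{-b_0}\exp\big(-\tfrac12(\|z-p_t\|^2_{\Sigma_l^{-1}}-r)\big).
\end{equation}
This is $\Delta^r$ times a Gaussian density, so the weights sum to $1+o(1)$, uniformly in the position of the grid. By Lemma~\ref{lem:predict}, $\E[-\log g(y_t)]=b_0+o(1)$ for large $t$. Hence the entropy of $(y_t,\psi(v_t))$ given the public information is at most $b_0+H_\psi+o(1)$. If the SI is public, we use $p'_t$ and $\Sigma'_l$ instead and obtain $b_1+H_\psi+o(1)$. Ideal lengths attain these entropies.

For binary codes we use Gallager's bound \cite{Gallager}: the Huffman code of a finite distribution with largest mass $p$ exceeds the entropy by at most $p+0.0861$ bits. For a countable distribution, merge a tail of arbitrarily small mass into one symbol and resolve it with a Shannon code. Given the seed, the earlier states and $x^2_t$, the vector $s_t$ is Gaussian with a fixed nonsingular covariance for $t\ge2$. So $p=O(\Delta^r)$, and the extra length is at most $0.087$ bits for small $\eps$.

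\subsection{Three messages per step}
Now the SI is private and a reverse link is available. Write $\|\cdot\|'$ for the norm with weight $(\Sigma'_l)^{-1}$. At each step, the seed gives every grid point a fresh, independent, uniform $b$-bit label. Let $\mathcal B$ be the set of grid points with the same label as $y_t$, and let $g(\mathcal B)$ be its total weight.
\begin{enumerate}
\item The encoder sends the label of $y_t$.
\item The decoder finds the point $\hat y\in\mathcal B$ nearest to $p_t'$ in $\|\cdot\|'$. It sends $\hat y$ back in a prefix-free code with lengths $\lceil\log(g(\mathcal B)/g(\hat y))\rceil$.
\item The encoder orders $\mathcal B$ by $\|\cdot\|'$-distance from $\hat y$. It sends the rank $i$ of $y_t$ in at most $2\log i+1$ bits with Elias's gamma code, followed by $\psi(v_t)$ in a Shannon code.
\end{enumerate}
Ties are broken in a fixed order. The decoder always recovers $y_t$, so the labels do not affect the trajectory. A wrong guess is still near $y_t$, which keeps its correction cheap. The next lemma is proved in Appendix~\ref{app:three}.

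\begin{lemma}\label{lem:three}
Let $b\ge b_1+3\sqrt{r\ln2r}\,\log e$. For all small enough $\eps$, the protocol has
\[
L_f\le b+H_\psi+6,\qquad L_b\le\max\{b_0-b,0\}+11\sqrt r .
\]
\end{lemma}

We can now state the main result.
\begin{theorem}\label{th:main}
Fix a plant and a cost as in Sec.~\ref{sec:model}. Let $c=0$ for ideal lengths and $c=0.087$ for binary prefix-free codes. As $\eps\to0$,
\begin{align}
-o(1)&\le L(\eps,0)-\big(\Gamma(\eps)+\bar h\big)\le c+o(1),\label{eq:m1}\\
-o(1)&\le L^{\rm SI}(\eps)-\big(\Gamma(\eps)+\bar h-J\big)\le c+o(1),\label{eq:m2}
\end{align}
and, for every fixed $\rho\in[0,\infty]$,
\begin{equation}\label{eq:m3}
-o(1)\le L(\eps,\rho)-\big(\Gamma(\eps)+\bar h-\min\{\rho,J\}\big)\le18\sqrt{r\log2r}+o(1).
\end{equation}
In particular, for ideal lengths,
\[
L(\eps,0)-\mathcal R(\eps)\to J+\sigma_r,\qquad L^{\rm SI}(\eps)-\mathcal R(\eps)\to\sigma_r .
\]
\end{theorem}
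\begin{proof}
The lower bounds follow from Theorem~\ref{th:converse}. The upper bounds in (\ref{eq:m1}) and (\ref{eq:m2}) follow from Sec.~\ref{ss:oneway} and (\ref{eq:budget}), since $\eta$ is arbitrary. If $\rho\le11\sqrt r$, then the one-way scheme also gives the upper bound in (\ref{eq:m3}). Otherwise take
\[
b=\big\lceil\max\{b_1+3\sqrt{r\ln2r}\,\log e,\ \ b_0-\rho+11\sqrt r\}\big\rceil .
\]
Lemma~\ref{lem:three} gives $L_b\le\rho$ and $L_f\le\max\{b_1,b_0-\rho\}+H_\psi+11\sqrt{r\log2r}+7$. Now apply (\ref{eq:budget}) and let $\eta\to0$. The two limits follow from Theorem~\ref{th:DI}.
\end{proof}

For the plants of \cite{CT} with $K_1$ of full column rank, the price of removing the reverse link is
\[
J=\tfrac12\log\det\big(I+W_{11}^{-1}F_{12}PF_{12}^\tr\big),
\]
where $P\succ0$ is the covariance of $x^2_t$ given the past and present of $x^1$ in the ideal loop. It is positive exactly when $F_{12}\ne0$.

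If the SI is a noisy measurement of the state, then $K_2=0$ and $\bar h$ does not depend on the measurement. So (\ref{eq:m1}) is the same as for $m=0$, the plant without SI. For a scalar plant with process noise variance $W$ and measurement noise variance $V$, ideal lengths give
\[
L(\eps,0)=\tfrac12\log\frac{\pi e\,K_1^2MW}{6\,\eps}+o(1),\qquad J=\tfrac12\log\Big(1+\frac WV\Big).
\]
Here $J$ is the high-resolution value of the saving computed in \cite{KHSI,Sabag}. Without a reverse link none of it survives in the limit, and the gap to $\mathcal R(\eps)$ can be arbitrarily large. The example also shows that the convergence cannot be uniform: at a fixed $\eps$, an accurate enough measurement meets the cost with no bits at all.

For $p$ independent copies of a plant, $r$ and $J$ are proportional to $p$. The gap per copy in (\ref{eq:m3}) therefore vanishes if $\eps\to0$ first and then $p\to\infty$. Each reverse bit then buys one forward bit, until $J$ bits have been bought. The order of the limits matters. The no-loss theorems of block coding \cite{Wyner,ZB} let the dimension grow first.

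\section{Several sensors}
Split $x^1$ into blocks $x^{(1)},\dots,x^{(k)}$, each observed by its own sensor. Sensor $i$ sends one codeword $a^{(i)}_t$ per step to the controller, at rate $L_i$, and receives nothing. The controller still observes $x^2$, and the seed is common to all. Lower bounds for such networks are given in \cite{LTK}.

Let $K^{(i)}$ be the columns of $K$ that act on $x^{(i)}$, and assume $r_i=\operatorname{rank}K^{(i)}\ge1$. Factor $M^{1/2}K^{(i)}=U_iC_i$ as before. Let $\bar h_i$ be the entropy rate of $s^{(i)}_t=C_ix^{(i)}_t$ in the ideal loop.

\begin{theorem}
Fix weights $\mu_i>0$ and put $\eps_i=\eps\mu_ir_i/\sum_j\mu_jr_j$. As $\eps\to0$, the infimum of $\sum_i\mu_iL_i$ over policies with excess cost at most $\eps$ exceeds
\[
\sum\nolimits_i\mu_i\Big(\bar h_i+\kappa_{r_i}+\tfrac{r_i}2\log\tfrac1{\eps_i}\Big)
\]
by at least $-o(1)$ and at most $c\sum_i\mu_i+o(1)$.
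\end{theorem}
\begin{proof}
For the upper bound, sensor $i$ runs the scheme of Sec.~\ref{ss:oneway} with distortion $\eps_i$ and its own dither. The controller applies $u_t=K_2x^2_t+M^{-1/2}\sum_iU_i\hat s^{(i)}_t$. The quantization errors are independent with mean zero, so the excess cost is $\sum_i\eps_i=\eps$.

For the lower bound, use the window of Sec.~\ref{sec:converse}, with a grid of side $\delta$ for each sensor. Let $q_t$ and $v_t$ collect the cubes and positions of all sensors. Let $\Z_t$ hold $\G$ and all coordinates in the window except $s^{(1)}_t,\dots,s^{(k)}_t$. Lemma~\ref{lem:window}(v) holds for this $v_t$, with the same proof.

To sensor $i$, the controller and the other sensors form a single decoder. Its estimate $s^{(i)}_t+U_i^\tr M^{1/2}e_t$ depends on $x^{(i)}$ only through the codewords of sensor $i$. So Lemma~\ref{lem:rigid} applies, and as in (\ref{eq:chain}),
\begin{equation}\label{eq:multi}
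N(L_i+\eps)\ge N\bar h_i-c_0-Nr_i\log\delta+\sum\nolimits_tH(a^{(i)}_t\mid q_t,\Z_t)-o(1).
\end{equation}

Given $(q_t,\Z_t)$, the codeword $a^{(i)}_t$ is a function of $v^{(i)}_t$ alone. Let $m^{(i)}$ be the centroid of the cell of this function that contains $v^{(i)}_t$. We claim that
\begin{equation}\label{eq:split}
\sum\nolimits_i\E\|v^{(i)}_t-m^{(i)}\|^2\le\eps/\delta^2+O(\delta).
\end{equation}
We have $M^{1/2}e_t/\delta=z-\sum_iU_iv^{(i)}_t$, where $z$ is a function of $(q_t,\Z_t)$ and the codewords. Project $z$ onto the compact convex set $\sum_iU_i[0,1]^{r_i}$. The error does not increase, and it becomes bounded. If $v_t$ were exactly uniform, the $v^{(i)}_t$ would be independent given the codewords, with means $m^{(i)}$. The mean squared error would then be at least the left side of (\ref{eq:split}). Both quantities are expectations of bounded functions, so by Lemma~\ref{lem:window}(v) each changes by $O(\delta)$ under the true law. Together with (\ref{eq:window}) this proves the claim.

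Apply Lemma~\ref{lem:fine} to $v^{(i)}_t\mapsto m^{(i)}$ with $D=\eps_i/\delta^2$ and $\eta=\delta$, and call the multiplier $\lambda_i$. The product $\mu_i\lambda_i$ is the same for all $i$ and is $O(\eps^{-1/5})$. Summing with weights $\mu_i$ and using (\ref{eq:split}) gives
\[
\sum\nolimits_i\mu_iH(a^{(i)}_t\mid q_t,\Z_t)\ge\sum\nolimits_i\mu_i\Big(\kappa_{r_i}+\tfrac{r_i}2\log\tfrac{\delta^2}{\eps_i}\Big)-o(1).
\]
Substitute into (\ref{eq:multi}), divide by $N$, and let $N\to\infty$.
\end{proof}

\appendices
\section{Proof of Lemma~\ref{lem:window}}\label{app:window}
Under $\PP$ we have $x_{t+1}=Fx_t+Be_t+w_t$. So $\tilde x$ is the sum of a Gaussian vector, which has the fixed $\PP_0$-law of $\tilde x$, and a linear function of $e_{0:N-1}$. The latter is $O(\sqrt\eps)$ in $L^2$ by (\ref{eq:window}). A fixed quadratic polynomial in $\tilde x$ thus differs by $o(1)$ in $L^1$ from the same polynomial in the Gaussian part. This proves (i), and shows that such polynomials are uniformly integrable.

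Given $\G$, $e_t$ is a function of $x_{1:t}$. The chain rule for relative entropy gives
\[
D(\PP\|\PP_0)=\tfrac{\log e}2\sum\nolimits_{t=0}^{N-1}\E\|Be_t\|^2_{W^{-1}}=O(\eps).
\]
By Pinsker's inequality the TV distance between $\PP$ and $\PP_0$ is $O(\sqrt\eps)$. The negative part of $\log(d\PP/d\PP_0)$ has $\PP$-mean at most $\log e$ times this distance. Hence $\E|\log(d\PP/d\PP_0)|\to0$.

Let $z$ be a set of coordinates, with density $f_0$ under $\PP_0$ given $\G$. Then $h(z)$ equals $\E[-\log f_0(z)]$ minus a relative entropy that is at most $D(\PP\|\PP_0)$. Since $\log f_0(z)$ is a fixed quadratic polynomial in $\tilde x$, (i) gives $h(z)\to h_0(z)$. Taking differences proves (ii).

Under both $\PP_0$ and $\PP_\times$, $\tilde x$ is independent of $\G$ and has a fixed nondegenerate Gaussian law. So $\log(d\PP_0/d\PP_\times)$ is a fixed quadratic polynomial in $\tilde x$. Adding $\log(d\PP/d\PP_0)$ proves (iii). The ratio $d\PP_0/d\PP_\times$ is positive and finite, and its law under either measure does not depend on $\eps$. So $\PP_0$ and $\PP_\times$ have the same sequences of events with vanishing probability. With the TV bound, this proves (iv).

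Under $\PP_0$, the law of $s_t$ given $\Z_t$ has a Gaussian density $f$ with a fixed nonsingular covariance. Replacing $f$ by its average on each cube changes it in $L^1$ by at most
\[
2^r\sup\nolimits_{\|z\|_\infty\le\delta}\|f(\cdot+z)-f\|_1=O(\delta).
\]
The expected distance in (v) is the TV distance between the law of $(\Z_t,q_t,v_t)$ and the product of the law of $(\Z_t,q_t)$ with the uniform law. We have just shown that it is $O(\delta)$ under $\PP_0$. Passing to $\PP$ adds $O(\sqrt\eps)$, which proves (v).

\section{Proof of Lemma~\ref{lem:fine}}\label{app:fine}
Let $\psi$ take the values $z_1,z_2,\dots$ with probabilities $p_1,p_2,\dots$. Give $z_j$ the weight $\pi_j=(1-\eta)p_j$, and add the point $z_0=0$ with weight $\pi_0=\eta$. Define
\[
f(v)=\min\nolimits_{j\ge0}\big\{-\log\pi_j+\lambda\|v-z_j\|^2\big\}.
\]
The minimum is attained, and $0\le f\le\log\frac1\eta+\lambda r$ on the cube. Since $-\log(1-\eta)\le2\eta$,
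\[
\E f(v)\le H(\psi(v))+\lambda\E\|v-\psi(v)\|^2+2\eta .
\]
The mean of $f$ under the uniform law differs from $\E f(v)$ by at most $\theta(\log\frac1\eta+\lambda r)$. The minimizing $z_j$ defines a quantizer; let $H'$ and $D'$ be its entropy and distortion under the uniform law. By Gibbs' inequality and (\ref{eq:kappa}), the uniform mean of $f$ is at least
\[
H'+\lambda D'\ge\kappa_r-\tfrac r2\log D'+\lambda D'.
\]
The right side is smallest at $D'=D$, which proves the lemma.

\section{Proof of Lemma~\ref{lem:three}}\label{app:three}
We drop the time index. Put $Z=\|y-p'\|'$ and $Z_0=\|y-p\|_{\Sigma_l^{-1}}$. By Lemma~\ref{lem:predict}, for large $t$ each of $Z^2$ and $Z_0^2$ is within $o(1)$ in $L^1$ of a $\chi^2_r$ variable. Let $\E_*$ denote expectation over the current labels only. Each grid point other than $y$ lies in $\mathcal B$ with probability $2^{-b}$.

\textit{The rank.} We have $\|\hat y-p'\|'\le Z$, and so $\|\hat y-y\|'\le2Z$. If $\hat y\ne y$, then another point of $\mathcal B$ lies within $Z$ of $p'$. Every point ranked before $y$ lies within $3Z$ of $p'$. The grid cubes centered at the points within $z$ of $p'$ fit in a ball of radius $z+O(\Delta)$. A Gaussian density integrates to at most one, so a $\|\cdot\|'$-ball of radius $z$ has volume at most $\Delta^r2^{b_1}e^{(z^2-r)/2}$. Put
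\[
\beta=3\sqrt{r\ln2r},\qquad \nu=\exp\big(\tfrac12((Z+O(\Delta))^2-r)-\beta\big),\qquad f=\min\{1,\nu\}.
\]
Since $b\ge b_1+\beta\log e$, and tripling the radius multiplies volume by $3^r$,
\[
\E_*\mathbf 1\{i>1\}\le f,\qquad\E_*[i-1]\le3^r\nu .
\]
Apply Jensen's inequality on the event $\{i>1\}$. Since $x\mapsto x\log(1+3^r\nu/x)$ is increasing,
\[
\E_*\log i\le f\log(1+3^r\nu/f)\le2rf+\log^+\nu .
\]
Both $f$ and $\log^+\nu$ are Lipschitz functions of $(Z+O(\Delta))^2$. Up to $o(1)$, we may therefore compute their means with this quantity replaced by a $\chi_r^2$ variable. For $\theta=\frac12\sqrt{\ln(2r)/r}\le\frac12$,
\[
\E\nu^\theta=e^{-\theta\beta}\big((1-\theta)e^{\theta}\big)^{-r/2}\le e^{-\theta\beta+r\theta^2/2}\le\frac1{2r}.
\]
As $f\le\nu^\theta$ and $\log^+\nu\le\nu^\theta(\log e)/(e\theta)$, we get $\E f\le\frac1{2r}$ and $\E\log^+\nu\le0.64$. So $\E\log i\le2$ for small $\eps$. The forward messages have expected length at most $b+5+(H_\psi+1)$.

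\textit{The reverse message.} Its length is at most
\[
1+\log\frac{g(\mathcal B)}{g(y)}+\log\frac{g(y)}{g(\hat y)} .
\]
The weights sum to at most $2$ for small $\eps$, so $\E_*g(\mathcal B)\le g(y)+2^{1-b}$. By Jensen's inequality and (\ref{eq:weight}), the middle term has mean at most
\[
\log3+\max\{b_0-b,0\}+\tfrac{\log e}2\,\E\max\{Z_0^2-r,0\}\le\log3+\max\{b_0-b,0\}+0.52\sqrt r+o(1).
\]
The last term vanishes unless $\hat y\ne y$. Since $\Sigma_l\succeq\Sigma'_l$, we have $\|\hat y-p\|_{\Sigma_l^{-1}}\le Z_0+2Z$. So its mean is at most $2\log e\cdot\E[f(Z_0Z+Z^2)]$. Because $f$ is bounded, we may again pass to the Gaussian pair at a cost of $o(1)$. There $\E f^2\le\frac1{2r}$ and $\E Z^4=\E Z_0^4=r^2+2r$, so the Cauchy--Schwarz inequality bounds the mean by
\[
4\log e\,\sqrt{(r+2)/2}\le7.1\sqrt r .
\]
The total is at most $\max\{b_0-b,0\}+10.3\sqrt r+o(1)$. The expected lengths are finite at every $t$, so the initial steps do not affect the rates. This proves the lemma.

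\end{document}
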